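# Characterizing Weighted Kemeny Rules without Neutrality

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood approach to aggregating partial orders starts from two choices: an outcome space, and a noise model in which pairs of alternatives are compared independently. We give conditions under which axioms force the outcome space and the form of the estimator. We consider anonymous, consistent and continuous rules on $m$ alternatives, with an arbitrary outcome space and no neutrality assumption. A rule is *$k$-Condorcet* if its outcome identifies the set of $k$ alternatives that beat all others by majority, whenever there is one. We show that such a rule needs at least $m!$ outcomes, for every $1\le k<m$. Our main theorem states that, for $m\ge4$, a rule that attains this bound and is $k$-Condorcet for two values of $k$ is a weighted Kemeny rule, up to the names of its outcomes. It is therefore the maximum likelihood estimator of Condorcet's model with pair-dependent accuracies. In particular, this holds for every such ranking rule that puts Condorcet winners first and Condorcet losers last. Finally, for a single $k$ with $2\le k\le m-2$, we determine all $k$-Condorcet outcome scoring rules with $m!$ outcomes.

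## 1 Introduction

A voting rule can be justified by axioms, or by showing that it is the maximum likelihood estimator (MLE) of a correct outcome under some noise model [2; 1]. Xia and Conitzer [12] developed the second approach for votes that are partial orders. In their *pairwise-independent models*, the correct outcome may be an alternative, a set of $k$ alternatives or a ranking, and each pair is observed with independent noise. This leaves two questions. Which outcome space should be used? And why should the likelihood factor over pairs?

Their example of admitting $k$ applicants makes the first question concrete. If some $k$ applicants each beat every other applicant by majority, we would like to admit them. Such a set is called a *Condorcet committee* [4]. Since only a set is needed, estimating a full ranking may seem wasteful.

The classical answers are due to Young and Levenglick [16]. They showed that a rule whose outcomes are single alternatives cannot be both consistent and Condorcet. They also showed that Kemeny is the only neutral and consistent ranking rule with a strong Condorcet property, which prescribes the treatment of *every* adjacent pair in a winning ranking, including ties. The characterizations of Young [15] and Lederer [6] use conditions on deleting alternatives instead, and also assume neutrality. So do the representations of consistent rules by scores due to Young [13] and Myerson [8]. Without neutrality, consistency leads in general only to the larger class of balance rules [10]. Nehring and Pivato [9] characterize weighted median rules, which include weighted Kemeny rules, but there the weights are given in advance and appear in an axiom.

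In this paper, we assume neither neutrality, nor scores, nor weights, nor that outcomes are rankings. For anonymous, consistent and continuous rules, we prove the following.

- Identifying Condorcet committees of any one size requires $m!$ outcomes (Theorem 1). For $m\ge3$, no noise model on winners or on sets of winners can do this.
- For $m\ge4$, a rule with $m!$ outcomes that identifies Condorcet committees of two sizes is a weighted Kemeny rule (Theorem 2). The rankings, the pairwise form of the score and the weights all follow from the axioms.
- For one size $k$ with $2\le k\le m-2$, an MLE with $m!$ outcomes has the same form, except for the weight on the pair in positions $k$ and $k+1$ (Theorem 3).

Compared with the Young–Levenglick theorem, Theorem 2 drops neutrality and needs only the ordinary Condorcet winner and loser criteria. It adds continuity, which cannot be omitted (Section 6). The last part of its proof follows the separating hyperplane method of [16], together with ideas from [3; 14]. The new steps are a counting argument that recovers rankings from abstract outcomes, and the construction of weights in the absence of symmetry.

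## 2 Preliminaries

Let $\mathcal X$ be a set of $m\ge2$ alternatives and $O$ a finite set of outcomes. A *ranking* $\sigma=(\sigma_1,\dots,\sigma_m)$ lists $\mathcal X$ from best to worst. We also view it as a directed graph, with an edge $(x,y)$ whenever $x$ is above $y$.

Let $\Lambda$ be the space of rational skew-symmetric matrices indexed by $\mathcal X$. The matrix $e_{xy}$ has entry $1$ at $(x,y)$, entry $-1$ at $(y,x)$, and zeros elsewhere. We put $Z_\sigma=\sum_{(x,y)\in\sigma}e_{xy}$. The *graph* of $W\in\Lambda$ is $\{(x,y):W(x,y)>0\}$.

Votes come from a set $\mathcal B$ of partial orders. A *profile* is a nonzero vector $P\in\mathbb N^{\mathcal B}$, so anonymity is assumed throughout. Its *margin* $D_P(x,y)$ is the number of votes with $x\succ y$ minus the number with $y\succ x$. We assume that every $W\in\Lambda$ has a positive multiple of the form $D_P$. This holds if $\mathcal B$ contains all linear orders [7], and also if it contains all votes consisting of a single comparison.

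A *rule* $r$ maps each profile to a nonempty subset of $O$.

- It is *consistent* if $r(P+P')=r(P)\cap r(P')$ whenever this intersection is nonempty.
- It is *continuous* if, for all $P$ and $P'$, we have $r(nP+P')\subseteq r(P)$ for all large $n$.

A set $K$ is a *Condorcet committee* of $W$ if $W(x,y)>0$ for all $x\in K$ and $y\notin K$. There is at most one of each size.

**Definition 1** *Let $1\le k<m$. A rule $r$ is $k$-Condorcet if there is a map $\kappa_k$ from outcomes to $k$-sets such that, whenever $D_P$ has a Condorcet committee $K$ of size $k$, every $o\in r(P)$ has $\kappa_k(o)=K$.*

The cases $k=1$ and $k=m-1$ correspond to the Condorcet winner and Condorcet loser criteria.

### Scoring Rules and Likelihood

An *outcome scoring rule* [12] selects the outcomes maximizing $\sum_V P(V)s(V,o)$, for some $s:\mathcal B\times O\to\mathbb R$. Such rules are consistent and continuous. They include every MLE for i.i.d. votes with positive probabilities, by taking $s(V,o)=\log\pi(V\mid o)$.

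In the *weakly neutral* models of [12], the functions $s(\cdot,o)$ are relabelings of one another. These models therefore have at most $m!$ outcomes once duplicates are deleted.

Given weights $w_{xy}=w_{yx}>0$, let
$$S_w(W,\sigma)=\sum_{(x,y)\in\sigma}w_{xy}W(x,y).$$
The *weighted Kemeny rule* $\mathrm{Kem}_w$ selects the rankings maximizing $S_w(D_P,\sigma)$. It is $k$-Condorcet for all $k$: if a Condorcet committee is not at the top, then moving it there, while keeping the order inside and outside it, increases the score.

This rule is the MLE of a pairwise-independent model. Suppose a voter reports the pair $\{x,y\}$ correctly with probability $p_{xy}$, incorrectly with probability $p'_{xy}<p_{xy}$, and as incomparable otherwise. As in [12], intransitive reports may have positive probability. With $w_{xy}=\log(p_{xy}/p'_{xy})$, the log-likelihood of $\sigma$ is $\frac12S_w(D_P,\sigma)$ plus a term independent of $\sigma$.

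## 3 The Size of the Outcome Space

**Theorem 1** *Let $1\le k<m$. Every consistent, continuous, $k$-Condorcet rule has at least $m!$ outcomes. If it has exactly $m!$, then it depends only on the margins.*

We first pass from profiles to matrices. A *margin rule* is a map $f$ from $\Lambda$ to nonempty subsets of $O$ with the following properties, in which all scalars are rational.

- $f(tW)=f(W)$ for $t>0$.
- (Consistency) $f(W+W')=f(W)\cap f(W')$ whenever the intersection is nonempty.
- (Continuity) $f(W+\varepsilon W')\subseteq f(W)$ for all small $\varepsilon>0$.

Definition 1 applies to margin rules in the obvious way.

A consistent rule satisfies $r(nP)=r(P)$, so it extends by scaling to all nonzero nonnegative rational vectors. We extend $D$ linearly to $\mathbb Q^{\mathcal B}$ and fix a linear right inverse $\iota:\Lambda\to\mathbb Q^{\mathcal B}$. Call $Q\in\mathbb Q^{\mathcal B}$ *balanced* if all its coordinates are positive and $D_Q=0$. Balanced vectors exist: take one copy of each vote and cancel the resulting margins.

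**Lemma 1** *Let $r$ be consistent and continuous, and let $Q$ be balanced. For each $W$, the set $f_Q(W)=r(Q+\varepsilon\iota W)$ is the same for all small $\varepsilon>0$. The map $f_Q$ is a margin rule with values contained in $r(Q)$, and it is $k$-Condorcet if $r$ is.*

**Proof:** Let $R$ be any positive vector and $v$ any vector. Choose $\delta>0$ with $R+\delta v$ positive. Continuity, applied to $R$ and $R+\delta v$, gives $\varepsilon_0>0$ with $r(R+\varepsilon_0v)\subseteq r(R)$. For any $\varepsilon_0$ with this property and $0<\varepsilon<\varepsilon_0$, the vector $R+\varepsilon v$ is a positive combination of $R$ and $R+\varepsilon_0v$. Hence $r(R+\varepsilon v)=r(R+\varepsilon_0v)$.

Taking $R=Q$ shows that $f_Q$ is well defined, with values in $r(Q)$. Scale invariance and consistency are inherited from $r$. Taking $R=Q+\varepsilon\iota W$ gives, for small $\delta$,
$$r(Q+\varepsilon\iota(W+\delta W'))\subseteq f_Q(W)\subseteq r(Q).$$
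By the first paragraph, the left side equals $f_Q(W+\delta W')$. This proves continuity. The last assertion holds because $Q+\varepsilon\iota W$ has margins $\varepsilon W$. □

Fix a margin rule $f$. An outcome *accepts* a directed graph $\Gamma$ if it belongs to $f(W)$ for some $W$ whose graph is $\Gamma$.

**Lemma 2** *If $\Gamma_1\subseteq\dots\subseteq\Gamma_t$ are subgraphs of a ranking, then some outcome accepts all of them.*

**Proof:** Put $W_0=0$ and $W_i=W_{i-1}+\varepsilon_i\sum_{(x,y)\in\Gamma_i}e_{xy}$, with $\varepsilon_i>0$ so small that $f(W_i)\subseteq f(W_{i-1})$. Any member of $f(W_t)$ will do. □

The next lemma transfers the Condorcet property to subsets of the alternatives. A graph *respects* an ordered partition $(F,Y,G)$ of $\mathcal X$ if no edge goes from a later part to an earlier one. The parts $F$ and $G$ may be empty.

**Lemma 3** *Suppose $\Gamma$ and $\Gamma'$ respect $(F,Y,G)$. Let $J,J'\subseteq Y$ have the same size, with $J\times(Y\setminus J)\subseteq\Gamma$ and $J'\times(Y\setminus J')\subseteq\Gamma'$. If $f$ is $(|F|+|J|)$-Condorcet and some outcome accepts both graphs, then $J=J'$.*

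**Proof:** Choose $W,W'$ with these graphs and with $f(W)\cap f(W')\ne\emptyset$. Let $U$ be the sum of $e_{xy}$ over all pairs with $x$ in an earlier part than $y$. For small $\varepsilon$, the matrix $T=W+W'+\varepsilon U$ satisfies
$$f(T)\subseteq f(W+W')=f(W)\cap f(W').$$
Any $o\in f(T)$ therefore belongs to both $f(nW+T)$ and $f(nW'+T)$. For large $n$, these matrices have Condorcet committees $F\cup J$ and $F\cup J'$. Both must equal the committee assigned to $o$. □

In particular, if $f$ is $k$-Condorcet, taking $Y=\{x,y\}$ and $|F|=k-1$ gives
$$f(e_{xy})\cap f(e_{yx})=\emptyset.\tag{1}$$

We now attach to each ranking an increasing sequence of graphs from which it can be recovered. Fix $k\le\ell$ such that $f$ is both $k$-Condorcet and $\ell$-Condorcet. Theorem 1 uses only $k=\ell$.

For a set $I$ of positions, let $\sigma(I)$ be the set of alternatives in these positions, and $\sigma[I]$ the set of edges of $\sigma$ between them. Let $M=\{k+1,\dots,\ell\}$. A *peeling* is a sequence of intervals $\emptyset=I_0\subset I_1\subset\dots\subset I_{\ell-k}=M$ with $|I_j|=j$.

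**Definition 2** *The chain of $\sigma$ for a given peeling consists of the following graphs, in this order:*

1. *$\sigma[I_j]$, for $j=0,\dots,\ell-k$;*
2. *$\sigma[M]\cup\sigma[1..p]$, for $p=1,\dots,k$;*
3. *$\sigma[M]\cup\sigma[1..k]\cup\sigma[q..m]$, for $q=m,\dots,\ell+1$;*
4. *$\sigma$ itself.*

An edge $(x,y)$ of $\sigma$ is *usable* if $k<\ell$, or if $2\le k=\ell\le m-2$ and $x\ne\sigma_k$. It *enters* a set $Y$ if $x\notin Y$ and $y\in Y$. It *leaves* $Y$ if $x\in Y$ and $y\notin Y$.

A usable edge determines a peeling as follows. To obtain $I_{j-1}$, delete the last position of $I_j$ if the edge enters $\sigma(I_j)$, and delete the first position otherwise. The *marked chain* is the chain of $\sigma$ for this peeling, with the edge added to every member.

**Lemma 4** *Suppose an outcome accepts all members of a chain of $\tau$, and also all members of either*

*(a) a chain of $\sigma$ whose peeling differs from that of $\tau$ in at most one interval, or*

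*(b) a marked chain of $\sigma$ with the same peeling as that of $\tau$.*

*Then $\sigma=\tau$.*

**Proof:** The outcome accepts $\sigma$ and $\tau$, so they have the same top $k$ alternatives and the same top $\ell$ alternatives. We show that they agree on the middle, top and bottom blocks, in this order.

Each step applies Lemma 3 to corresponding members of the two chains, with a set $Y$ and prescribed sizes for $F$ and $G$. In every step, all edges outside $Y$ are edges of $\sigma$, and only the marked edge can have exactly one end in $Y$. We list $\mathcal X\setminus Y$ in the order of $\sigma$ and make the following adjustments.

- If the marked edge $(x,y)$ enters $Y$, we move $x$ and its predecessors in the current graph to the front.
- If it leaves $Y$, we move $y$ and its successors in the current graph to the end.

We let $F$ be an initial segment of the list and $G$ the remainder. Both graphs then respect $(F,Y,G)$, provided that the moved set fits in $F$ or $G$, respectively.

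*The middle block.* Suppose $I_j$ belongs to both peelings, $j\ge2$, and $Y=\sigma(I_j)=\tau(I_j)$. Here a moved set has one element.

- Unless the marked edge enters $Y$, use $|J|=1$, $|F|=k-1$ and $|G|=m-k-j+1\ge1$. The rankings agree at the first position of $I_j$.
- Unless the marked edge leaves $Y$, use $|J|=j-1$, $|F|=\ell-j+1\ge1$ and $|G|=m-\ell-1$. The rankings agree at the last position of $I_j$.

In case (b), they thus agree at the deleted position, and we continue with $I_{j-1}$. In case (a), they agree at both ends. We continue with $I_{j-1}$ if it is common to the peelings. Otherwise we continue with $I_{j-2}$, which is then $I_j$ without its two ends. Starting from $M$, we obtain agreement on all of $M$.

*The top block.* For $p=k,\dots,2$, suppose $Y=\sigma(1..p)=\tau(1..p)$. Use $|J|=p-1$, $|F|=k-p+1$ and $|G|=m-k-1$. A marked edge cannot enter $Y$. If it leaves $Y$, the moved set has at most $\max(1,\ell-k)\le m-k-1$ elements. Hence $\sigma_p=\tau_p$.

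*The bottom block.* For $q=\ell+1,\dots,m-1$, suppose $Y=\sigma(q..m)=\tau(q..m)$. Use $|J|=1$ and $|F|=\ell-1$. A marked edge cannot leave $Y$. Suppose it enters $Y$. If $k<\ell$, the moved set has at most $\max(k,\ell-k)\le\ell-1$ elements. If $k=\ell$, it has at most $k-1$ elements, because $k\ge2$ and $x\ne\sigma_k$. Hence $\sigma_q=\tau_q$. □

**Proof of Theorem 1:** Let $Q$ be balanced, and take $f=f_Q$ and $\ell=k$. By Lemma 2, the chain of each ranking is accepted by an outcome. By Lemma 4(a), different rankings require different outcomes. Hence $|r(Q)|\ge m!$.

If $|O|=m!$, it follows that $r(Q)=O$ for every balanced $Q$. Fix one such $Q$, and let $P$ be a profile. For large $n$, the vector $nQ+\iota D_P-P$ is balanced. Adding it to $P$ and using consistency gives
$$r(P)=r(nQ+\iota D_P)=f_Q(D_P).\qquad\square$$

When the bound is attained, the same argument names the outcomes.

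**Proposition 1** *Let $f$ be a $k$-Condorcet and $\ell$-Condorcet margin rule with $m!$ outcomes, where $k\le\ell$. There is a bijection $\sigma\mapsto o_\sigma$ from rankings to outcomes such that $o_\sigma$ accepts $\sigma$, and $o_\sigma\in f(e_{xy})$ for every usable edge $(x,y)$ of $\sigma$.*

**Proof:** Fix a peeling. The sets of outcomes accepting the $m!$ chains are nonempty and disjoint. They are therefore singletons $\{o_\sigma\}$ that exhaust $O$.

By Lemma 4(a), this bijection is unchanged when one interval of the peeling changes. Any two peelings are connected by such changes. To see this, encode a peeling by its sequence of "first" and "last" deletions, from $M$ down to $I_1$. Swapping adjacent letters or changing the final letter alters at most one interval, and these operations connect all words. So the bijection does not depend on the peeling.

Some outcome $o_\tau$ accepts the marked chain of $\sigma$ for $(x,y)$, and Lemma 4(b) gives $\tau=\sigma$. The first member of this chain is the single edge $(x,y)$. □

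## 4 Condorcet Committees of Two Sizes

We can now state the main result.

**Theorem 2** *Let $m\ge4$ and $1\le k<\ell<m$. A rule with at most $m!$ outcomes is consistent, continuous, $k$-Condorcet and $\ell$-Condorcet if and only if it is a weighted Kemeny rule, up to renaming the outcomes. The weights are unique up to a common factor.*

The "if" direction was shown in Section 2. For the converse, Theorem 1 lets us work with a margin rule $f$ that has exactly $m!$ outcomes. We rename $o_\sigma$ as $\sigma$. Every edge is usable, so Proposition 1 and (1) show that $f(e_{xy})$ consists of the rankings with $x$ above $y$. Also $f(0)=O$, by continuity and scale invariance. Consistency gives
$$f(W)=\{\sigma:\sigma\text{ contains the graph of }W\}\quad\text{if this graph is acyclic.}\tag{2}$$

The weights may be irrational, so we pass to real matrices. Let $C_\sigma$ be the closure of $\{W\in\Lambda:\sigma\in f(W)\}$. It is a closed convex cone containing $e_{xy}$ for every edge of $\sigma$. In particular, $Z_\sigma$ lies in its interior.

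**Claim 1** *The cones $C_\sigma$ have disjoint interiors. For rational $W$, we have $\sigma\in f(W)$ if and only if $W\in C_\sigma$.*

**Proof:** A rational interior point $W$ of $C_\sigma$ is a convex combination of finitely many rational points at which $\sigma$ wins. The coefficients can be chosen rational, so $\sigma\in f(W)$. The same applies to $W-\varepsilon Z_\sigma$ for small $\varepsilon$. Hence
$$f(W)=f(W-\varepsilon Z_\sigma)\cap f(Z_\sigma)=\{\sigma\},$$
and the interiors are disjoint. If $W$ is any rational point of $C_\sigma$, then $W+\varepsilon Z_\sigma$ is an interior point, and continuity gives $\sigma\in f(W)$. □

Under neutrality, a majority cycle with three equal margins must produce a tie. The next claim finds such a tie without symmetry.

**Claim 2** *For every directed triangle $x\to y\to z\to x$, there are real numbers $\alpha,\beta,\gamma>0$ such that $\alpha e_{xy}+\beta e_{yz}+\gamma e_{zx}$ lies in $C_\sigma$ for every $\sigma$ that reverses exactly one edge of the triangle.*

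**Proof:** Write $g_1,g_2,g_3$ for $e_{xy},e_{yz},e_{zx}$, and let $\Delta$ be their convex hull. A ranking has *type $i$* if it reverses only $g_i$. Let $\Delta_i$ be the set of points of $\Delta$ that lie in $C_\sigma$ for all $\sigma$ of type $i$. It is closed and convex, and it contains the side opposite $g_i$.

Let $W$ be a rational point in the relative interior of $\Delta$, and let $\sigma\in f(W)$. Then $\sigma$ reverses some $g_i$, so
$$f(W-g_i)=f(W)\cap f(-g_i).$$
The graph of $W-g_i$ is the triangle with edge $i$ reversed. By (2), the left side consists of all rankings of type $i$. Thus $W\in\Delta_i$, and by closedness the three sets cover $\Delta$.

We use the Knaster–Kuratowski–Mazurkiewicz lemma [5]: if closed sets are assigned to the vertices of a simplex, and each face is covered by the sets assigned to its vertices, then the sets have a common point. Assigning $\Delta_{i+1}$ to $g_i$, with indices modulo 3, gives a point $c\in\Delta_1\cap\Delta_2\cap\Delta_3$.

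Suppose $c$ lies on a side, say the side spanned by $g_i$ and $g_j$, with a positive coefficient on $g_i$. Then $\Delta_i$ contains the segment from $g_j$ to $c$. It therefore contains a rational point $sg_i+tg_j$ with $s>0$. By Claim 1, rankings of type $i$ win there, contradicting (2). So all three coefficients of $c$ are positive. □

Fix one such point for each directed triangle. In the notation of Claim 2, put
$$\rho_y(x,z)=\beta/\alpha,\qquad \rho_z(y,x)=\gamma/\beta,\qquad \rho_x(z,y)=\alpha/\gamma.$$
Then
$$\rho_y(x,z)\,\rho_z(y,x)\,\rho_x(z,y)=1.\tag{3}$$

Let $\sigma\ne\tau$. A pair is *disputed* if $\sigma$ and $\tau$ order it differently. By Claim 1, there is a nonzero linear functional $h$ with $h\ge0$ on $C_\sigma$ and $h\le0$ on $C_\tau$. For $(x,y)\in\sigma$, put $h_{xy}=h_{yx}=h(e_{xy})\ge0$. This number is zero on undisputed pairs.

Two disputed pairs $\{x,y\}$ and $\{y,z\}$ are *linked* if $\{x,z\}$ is undisputed. Say $z$ is above $x$ in both rankings. The two rankings must then order the triple as $(y,z,x)$ and $(z,x,y)$. Both cones contain the point chosen for $x\to y\to z\to x$, so $h$ vanishes there. Hence
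$$h_{xy}=\rho_y(x,z)\,h_{yz}.\tag{4}$$

**Claim 3** *There are weights $w_{xy}=w_{yx}>0$ with $\rho_y(x,z)=w_{xy}/w_{yz}$ for all distinct $x,y,z$.*

**Proof:** For distinct $x,u,z,y$, take $\sigma=(y,z,u,x,\dots)$ and $\tau=(z,u,x,y,\dots)$, with equal tails. Their three disputed pairs are pairwise linked. Since $h\ne0$, equation (4) shows that $h$ is positive on all three, and that
$$\rho_y(x,z)=\rho_y(x,u)\,\rho_y(u,z).$$
Exchanging $u$ and $z$ gives $\rho_y(u,z)\rho_y(z,u)=1$. Fix $z_0\ne y$, and set $a_y(z_0)=1$ and $a_y(x)=\rho_y(x,z_0)$ for other $x$. Then $\rho_y(x,z)=a_y(x)/a_y(z)$.

Put $g(x,y)=a_y(x)/a_x(y)$. We have $g(x,y)g(y,x)=1$, and (3) says that $g(x,y)g(y,z)g(z,x)=1$. Fixing a reference alternative again gives positive numbers $b(x)$ with $g(x,y)=b(x)/b(y)$. The weights $w_{xy}=b(y)a_y(x)$ are symmetric and have the required ratios. □

Call the connected components of the link relation *classes*. By (4) and Claim 3, the ratio $h_{xy}/w_{xy}$ is constant on each class. A *common interval* is a set of alternatives that is consecutive in both $\sigma$ and $\tau$. The next claim is a special case of Gallai's theory [3] (see also [14]). We include a proof.

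**Claim 4** *If no proper common interval contains a disputed pair, then there is only one class.*

**Proof:** Let $V$ be the set of alternatives occurring in some class. The class is a connected graph on $V$. An alternative $v\notin V$ cannot be disputed with exactly one end of a pair in the class, since that would put $v$ in $V$. So $v$ is disputed with all of $V$ or with none of it.

We first show that $V=\mathcal X$. Let $N$ be the smallest interval of $\sigma$ containing $V$. Any $v\in N\setminus V$ splits $V$ into an upper and a lower part in $\sigma$. By connectivity, some pair across this split is disputed. Hence $v$ is disputed with all of $V$, and $\tau$ puts the lower part above $v$ and the upper part below $v$.

An alternative outside $N$ lies on one side of $V$ in $\sigma$, and so also in $\tau$. By the previous paragraph, it lies on one side of $N$ in $\tau$. Thus $N$ is a common interval, and $N=\mathcal X$.

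If $V\ne\mathcal X$, let $v$ be the first alternative of $\sigma$ outside $V$. Let $U\ne\emptyset$ be the set of alternatives above it. In $\tau$, the set $U$ lies below both $\mathcal X\setminus V$ and $V\setminus U$. Then $\mathcal X\setminus U$ is a proper common interval containing the disputed pair $\{v,\sigma_m\}$, a contradiction. So every class covers $\mathcal X$.

Now suppose there are two classes. Then two pairs from different classes share an alternative. They are not linked, so they lie in a triangle of disputed pairs. One pair of this triangle belongs to a class $L$ that contains neither of the other two. Let $a$ be the vertex opposite this pair.

Call $\{p,q\}\in L$ *good* if $\{a,p\}$ and $\{a,q\}$ are disputed pairs outside $L$. We have just found a good pair. Suppose a good pair $\{p,q\}$ is linked to $\{p,t\}$, so that $\{q,t\}$ is undisputed and $t\ne a$. The pair $\{a,t\}$ is disputed, since otherwise $\{a,p\}$ would be linked to $\{p,t\}\in L$. It is therefore linked to $\{a,q\}$, and so lies outside $L$. Thus $\{p,t\}$ is good. It follows that every pair in $L$ is good. But then $L$ does not cover $a$, a contradiction. □

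**Proof of Theorem 2:** We show that
$$S_w(W,\sigma)\ge S_w(W,\tau)\quad\text{for all }W\in C_\sigma\text{ and all }\tau.\tag{5}$$
The difference between the two sides is $2\sum w_{xy}W(x,y)$, summed over the disputed edges of $\sigma$. If there is one class, this is a positive multiple of $h(W)$, and (5) holds.

In general, we use induction on the number of disputed pairs. Let $Y$ be a minimal common interval containing a disputed pair. Let $\tau'$ be $\sigma$ with $Y$ reordered as in $\tau$, and let $\tau''$ be $\tau$ with $Y$ reordered as in $\sigma$. The disputed pairs of $(\sigma,\tau)$ are partitioned into those of $(\sigma,\tau')$ and those of $(\sigma,\tau'')$. The former make up one class, by Claim 4 applied to $Y$. The induction hypothesis applies to the latter. Adding the two inequalities proves (5).

Thus every ranking in $f(W)$ maximizes $S_w(W,\cdot)$. Conversely, a maximizer $\sigma$ at $W$ is the unique maximizer at $W+\varepsilon Z_\sigma$. It is therefore selected there, and continuity gives $\sigma\in f(W)$.

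For uniqueness, note that the renaming is determined by the sets $f(Z_\sigma)$. When the graph of $W$ is a directed triangle, $\mathrm{Kem}_w$ reverses an edge of least weighted margin. This determines every ratio $w_{xy}/w_{yz}$, and hence $w$ up to a common factor. □

Call a ranking rule *faithful* if a single linear vote yields exactly that ranking.

**Corollary 1** *Let $m\ge4$, and let the votes range over all linear orders or over all partial orders. The faithful, consistent and continuous ranking rules that always put a Condorcet winner first and a Condorcet loser last are exactly the weighted Kemeny rules. Kemeny is the only neutral one.*

**Proof:** Apply Theorem 2 with $k=1$ and $\ell=m-1$. Faithfulness makes the renaming trivial. Neutrality forces a tie between the three ways of breaking a triangle with equal margins, so all weights are equal. □

For partial orders, this characterizes the extension of Kemeny proposed in [12].

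## 5 Condorcet Committees of One Size

We return to the problem of admitting $k$ applicants. Call $(\sigma_k,\sigma_{k+1})$ the *boundary edge* of $\sigma$, and let $\bar\sigma$ be $\sigma$ with this edge reversed. For outcome scoring rules, a single intermediate committee size already forces the weighted Kemeny form on all other edges.

**Theorem 3** *Let $2\le k\le m-2$. An outcome scoring rule with at most $m!$ outcomes is $k$-Condorcet if and only if, after renaming its outcomes, it selects the rankings maximizing*
$$T(W,\sigma)=S_w(W,\sigma)-(1-a_\sigma)\,w_{\sigma_k\sigma_{k+1}}W(\sigma_k,\sigma_{k+1})$$
*at $W=D_P$. Here the weights are positive and symmetric, and the numbers $a_\sigma$ satisfy $a_\sigma\le1$ and $a_\sigma+a_{\bar\sigma}>0$ for all $\sigma$.*

**Proof:** Suppose first that the rule has this form, and let $\sigma$ maximize $T$. Comparison with $\bar\sigma$ shows that $W(\sigma_k,\sigma_{k+1})\ge0$. Hence $T(W,\sigma)\le S_w(W,\sigma)$.

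Suppose a Condorcet committee of size $k$ is not at the top of $\sigma$. Move it there, keeping the order inside and outside it, and call the result $\tau$. The boundary edge $(x,y)$ of $\tau$ is reversed in $\sigma$, and every pair that changed now agrees with the majority. Since $a_\tau>-1$,
$$T(W,\tau)\ge S_w(W,\sigma)+(1+a_\tau)w_{xy}W(x,y)>T(W,\sigma).$$
This is a contradiction. We note that this direction holds for all $1\le k<m$.

For the converse, Theorem 1 gives a margin rule $f$ with $m!$ outcomes. Proposition 1, with $\ell=k$, assigns to each outcome $o$ a ranking $\sigma$ that it accepts. Moreover, $o\in f(e_{xy})$ for all $(x,y)\in\sigma$ with $x\ne\sigma_k$.

The rule $W\mapsto f(-W)$ is $(m-k)$-Condorcet. Applying Proposition 1 to it and reversing the resulting ranking gives a second ranking $\tau$ that $o$ accepts. This time $o\in f(e_{xy})$ for all $(x,y)\in\tau$ with $y\ne\tau_{k+1}$.

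Both rankings have top set $\kappa_k(o)$. By (1), they agree inside this set and inside its complement. So $\sigma=\tau$. After renaming $o$ as $\sigma$, we obtain
$$\sigma\in f(e_{xy})\quad\text{for every non-boundary edge }(x,y)\text{ of }\sigma.\tag{6}$$

All outcomes tie on balanced vectors, and these vectors span the kernel of $D$. Up to a term independent of $\sigma$, the score of $\sigma$ is therefore $L_\sigma(D_P)$ for a linear functional $L_\sigma$. By (1), the maximum and minimum of $L_\sigma(e_{xy})$ over $\sigma$ differ. Subtracting a common linear functional, we may assume that they are $w_{xy}$ and $-w_{xy}$, with $w_{xy}>0$. By (6), $L_\sigma(e_{xy})=w_{xy}$ on the non-boundary edges of $\sigma$. On the boundary edge, it equals $a_\sigma w_{xy}$ for some $a_\sigma\le1$.

It remains to show that $a_\sigma+a_{\bar\sigma}>0$. Let $(x,y)$ be the boundary edge of $\sigma$, and put $Z=Z_\sigma-e_{xy}$. By (6) and consistency, $f(Z)$ is the intersection of the sets $f(e_{uv})$ over the non-boundary edges of $\sigma$.

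Let $\tau\in f(Z)$. By (1) and (6), $\tau$ can disagree with $\sigma$ only on their two boundary pairs. So one of $\tau,\bar\tau$ disagrees with $\sigma$ at most on $\{x,y\}$. It follows that $\tau\in\{\sigma,\bar\sigma\}$. For small $\varepsilon$, continuity and the Condorcet property now give $f(Z+\varepsilon e_{xy})=\{\sigma\}$. The score difference between $\sigma$ and $\bar\sigma$ there is $\varepsilon w_{xy}(a_\sigma+a_{\bar\sigma})$, which must be positive. □

Theorem 3 applies to every weakly neutral noise model, after duplicate outcomes are deleted, whether or not the model treats pairs independently.

## 6 Necessity of the Assumptions

**Proposition 2** *Theorem 2 fails if any one of the following is dropped: the second committee size, the bound on the number of outcomes, continuity, consistency, or the condition $m\ge4$.*

**Proof:** *The second size.* For any $k$, take the score $T$ of Theorem 3 with $w\equiv1$ and $a\equiv\frac12$. The rule is consistent, continuous and $k$-Condorcet. At margins $e_{xy}$, it selects fewer than $m!/2$ outcomes, whereas every weighted Kemeny rule selects exactly $m!/2$.

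*The number of outcomes.* Let the outcomes be all tournaments, and select those containing the graph of $D_P$. This is an outcome scoring rule that identifies all Condorcet committees and uses more than $m!$ outcomes.

*Continuity.* Break pairwise ties by a fixed order. Insert the alternatives into a list in a fixed order, placing each directly above the highest one that it beats, or last if there is none. Each alternative beats its successor, so Condorcet committees end up at the top. The output determines the result of every comparison made, so the rule is consistent. It ignores the sizes of the margins, and hence is not even a refinement of a weighted Kemeny rule.

*Consistency.* Select all rankings with $D_P(\sigma_i,\sigma_{i+1})\ge0$ for every $i$. This rule is continuous and $k$-Condorcet for all $k$. It too ignores the sizes of the margins.

*Three alternatives.* Take weights $w$ and $w'$ that are not proportional. Use $\mathrm{Kem}_w$ when the majority graph is the cycle $1\to2\to3\to1$, and $\mathrm{Kem}_{w'}$ when it is the opposite cycle. On acyclic graphs, use their common value.

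A cyclic shift of $(1,2,3)$ wins exactly on its cone for $w$, and the rule equals $\mathrm{Kem}_w$ throughout that cone. The same holds for the other three rankings with $w'$. The rule is therefore consistent and continuous. It is $1$-Condorcet and $2$-Condorcet, but no single choice of weights represents it. □

## 7 Future Work

Theorem 3 assumes that the rule maximizes a score. Can this be replaced by consistency and continuity, as in Theorem 2? Our example without continuity is not neutral. Must a neutral, faithful and consistent ranking rule that satisfies both Condorcet criteria be a refinement of Kemeny? Finally, it would be useful to know whether similar axioms force a pairwise-independent likelihood when the outcome is itself a partial order.
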